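\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\N}{N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\ror}{\rho_{\rm or}}
\newcommand{\rsep}{\rho_{\rm sep}}
\newcommand{\rpool}{\rho_{\rm pool}}
\newcommand{\rsat}{\rho_{\rm sat}}
\newcommand{\rdir}{\rho_{\rm dir}}
\newcommand{\rden}{\rho_{\rm den}}
\newcommand{\dH}{d_{\rm H}^2}

\title{\bf Borrowing Strength Across Outcomes:\\
minimax rates for heterogeneous main and interaction effects\\
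under rough confounding and outcome-averaged loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Multivariate causal models are fitted in the hope that the outcomes will borrow
strength from one another. We show that in observational studies joint analysis
can improve the minimax rate, for squared error averaged over outcomes, with no
assumption that the response surfaces are similar. The gain arises because all
outcomes share one assignment mechanism. We study crossed binary treatments, $q$
outcomes with sub-Gaussian errors, and $d$ covariates with a known density. The
propensities, prognostic surface and effects have H\"older smoothness $\alpha$,
$\beta$ and $\gamma\ge\beta$. The rate depends on an effective number of outcomes
$\nu$, which for Gaussian errors is $q$ divided by the top eigenvalue of their
correlation matrix. We determine the rate up to constants for every $\nu$ when
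$\beta\le1$, and for $\nu\le n^{2/d}$ otherwise. If $\alpha\ge\beta$, joint
analysis replaces $n$ by $n\sqrt\nu$ in the confounding term of the
single-outcome rate, down to an explicit floor. For constant effects and
$\beta\le1$, enough outcomes move the exact root-$n$ threshold from
$\alpha+\beta\ge d/2$ to $\alpha+2\beta\ge d/2$. When $\alpha,\beta\le1$ the new
threshold also holds for an unknown density that is only bounded above and below.

\smallskip\noindent Keywords: multivariate outcomes; heterogeneous treatment
effects; factorial studies; minimax rates; effective rank; omitted-variable bias.
\end{abstract}

\section{Introduction}
Suppose an epidemiologist records two exposures and several hundred metabolites
on each member of a cohort. She can estimate the main and interaction effects
metabolite by metabolite, or analyse the whole panel together. She has no reason
to believe that different metabolites respond alike, or that they depend on the
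covariates in the same way. Can the joint analysis be substantially more accurate?

Multivariate Bayesian causal forests are built on the expectation that it can.
\citet{mcjames2025} fit several outcomes jointly for one treatment.
\citet{sarti2026} extends their model to crossed treatments and reports smaller
errors from the joint fit than from separate fits. The accompanying theory keeps
the number of outcomes fixed, so it does not say how large this advantage can be.
There are grounds for doubt. Linear regressions with common regressors gain
nothing from joint least squares \citep{zellner1962}, and in a randomised
experiment the worst-case rate for smooth effects does not depend on the number
of outcomes.

Observational studies behave differently. When the propensity and prognostic
surfaces are rough, the error in a treatment effect is dominated by the
confounding that remains after adjustment \citep{robins2009,kennedy2024}. An
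outcome is biased only to the extent that its unresolved prognostic variation is
aligned with the unresolved variation of the propensity. Since the propensity is
common to all outcomes, many outcomes can be badly biased only if they are aligned
with each other. That alignment shows in the residual covariance, which therefore
points to the few combinations of outcomes that need careful adjustment.

We determine how much this is worth for squared error averaged over outcomes,
under H\"older smoothness and sub-Gaussian errors.
(i) For a known covariate density we find the minimax rate, without logarithmic
factors, as a function of $n$ and an effective number of outcomes $\nu$
(Theorem~\ref{thm:main}). This covers every $\nu$ if the prognostic smoothness is
at most one, and $\nu\le n^{2/d}$ at any smoothness.
(ii) We compare it with the best outcome-by-outcome analysis
(Proposition~\ref{prop:bench}) and obtain a weaker smoothness threshold for the
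oracle rate (Corollary~\ref{cor:threshold}).
(iii) When both nuisance smoothness levels are at most one and $\nu\ge n$, we
attain the optimal rate with no knowledge or smoothness of the covariate density
(Theorem~\ref{thm:rough}).

For example, take six uniform covariates, Lipschitz nuisance functions, constant
effects and independent standard Gaussian errors. The best separate analysis has
error of order $n^{-2/5}$. The best joint analysis has error of order
$\max\{(n^2q)^{-1/5},n^{-1/2}\}$, so about $\sqrt n$ outcomes are necessary and
sufficient for the parametric rate. Table~\ref{tab:position} relates these
results to the nearest earlier ones.

\begin{table}[H]\centering\small
\caption{The closest earlier results.}\label{tab:position}
\begin{tabular}{@{}p{4.1cm}p{5.2cm}p{5.6cm}@{}}
\toprule
Work & Established there & Established here\\
\midrule
\citet{mcjames2025,sarti2026} & joint forests for several outcomes, with
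empirical gains & the best possible order of the gain, and its dependence on the
error covariance\\
\citet{robins2009,kennedy2024,liu2026} & minimax rates and smoothness thresholds
for one outcome & faster rates and weaker thresholds for the average over many
outcomes\\
\citet{hou2026} & a rough design can slow the single-outcome rate & no such loss
when $\alpha,\beta\le1$ and $\nu\ge n$\\
\citet{wang2017,zheng2024} & use of many outcomes under a factor model for hidden
confounders & optimal use for measured confounders, with no factor model\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
The separation of a prognostic surface from a more regular effect surface follows
the Bayesian causal forest \citep{hahn2020}. We use the factorial multivariate
formulation of \citet{sarti2026}, but none of that paper's asymptotic results.

For one outcome, \citet{robins2008,robins2009} identified the root-$n$ threshold
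$\alpha+\beta\ge d/2$ for average effects and related functionals.
\citet{kennedy2024} found the pointwise minimax rate for conditional effects,
under conditions on the covariate density, and \citet{liu2026} found the global
rates. \citet{hou2026} treat uniform and rough designs. \citet{gao2020} give rates
that depend on the noise level when the propensity has no smoothness. At $\nu=1$,
Theorem~\ref{thm:main} returns the rate of Kennedy et al.

Many outcomes have long been used to learn about unmeasured confounders, through
factor models combined with sparsity or negative controls
\citep{wang2017,zhou2024}. The closest idea to ours is in \citet{zheng2024}, who
bound the bias in each direction of outcome space by the factor variance in that
direction. This is a multivariate form of the omitted-variable bound of
\citet{cinelli2020}. Our Lemma~\ref{lem:ovb} is an inequality of the same kind for
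the part of the measured covariates that a partition fails to resolve. We assume
no low rank, sparsity or control outcomes. As in Stein estimation
\citep{stein1956,efron1972}, the improvement is in an aggregate loss. Here it
changes the exponent of the worst-case risk.

Several tools are borrowed. Differencing nearby observations is classical
\citep{yatchew1997}, and our pair weights are the projection kernels of
\citet{robins2008}. The role of effective rank in covariance estimation is known
from \citet{koltchinskii2017}. The lower bounds use mixtures over nuisance
functions \citep{robins2009}, matching of Gaussian moments \citep{wang2008}, and
clusters of nearby design points \citep{shen2020}.

\section{The factorial model with many outcomes}
The data are $n$ independent copies of $(y,Z,x)\in\R^q\times\{0,1\}^T\times[0,1]^d$.
With $D^S=\prod_{t\in S}Z_t$,
\begin{equation}\label{eq:model}
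y=\mu(x)+\sum_{\varnothing\ne S\subseteq\{1,\dots,T\}}D^S\tau_S(x)+\varepsilon,
\qquad \E[\varepsilon\mid x,Z]=0.
\end{equation}
The numbers $T$ and $d$ are fixed, and $q$ is unrestricted. We write $|\cdot|$ for
the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius
norms, and $\|v\|_\av=|v|/\sqrt q$.

\subsection{Estimands and loss}
Under consistency, unconfoundedness and positivity, $\tau_S$ is a conditional main
effect if $|S|=1$ and a conditional interaction otherwise. Fix any nonempty $S$.
The minimax risk over a class $\mathcal P$ is
\[
\Risk(\mathcal P)=\inf_{\hat\tau}\sup_{P\in\mathcal P}
\Big(\E_P\int\|\hat\tau(x)-\tau_S(x)\|_\av^2\,dx\Big)^{1/2}.
\]

\subsection{One assignment mechanism for every outcome}
To see the source of the gain, take one treatment with propensity $\pi$ and a
constant effect, and compare units within cells of side $\delta$. Let $\pi^\perp$
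and $\mu^\perp$ be the deviations of $\pi$ and $\mu$ from their cell means, of
sizes $\delta^\alpha$ and $\delta^\beta$. The vector of biases is proportional to
$b=\E[\pi^\perp\mu^\perp]$, and Cauchy--Schwarz gives
\[
bb^\top\preceq\E[(\pi^\perp)^2]\,G,\qquad G=\E[\mu^\perp\mu^{\perp\top}],\qquad
\tr G\lesssim q\delta^{2\beta}.
\]
Let $Q$ remove the $k$ leading eigenvectors of $G$. Because $bb^\top$ has rank one,
\[
\|Qb\|_\av^2\lesssim\delta^{2\alpha}\|QGQ\|/q\lesssim\delta^{2(\alpha+\beta)}/(k+1).
\]
Thus correcting $k$ directions with finer cells divides the average squared bias
by $k+1$, while the extra noise enters only $k$ of the $q$ directions. The
difficulty is that $G$ is unknown and must be separated from the error covariance.

\section{Large-sample theory}
Fix $M\ge2$, $0<\underline\pi\le2^{-T-1}$, finite $\alpha,\beta>0$, and
$\gamma\in[\beta,\infty]$.

\begin{assumption}[Design and positivity]\label{as:design}
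The density $f$ of $x$ satisfies $1/M\le f\le M$, and
$\pi_z(x)=\Pr(Z=z\mid x)\ge\underline\pi$ for every $z$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
Each $\pi_z$, the surface $\mu$, and each effect surface lie in H\"older balls of
radius $M$ and orders $\alpha$, $\beta$ and $\gamma$ respectively. Vector values
are measured in $\|\cdot\|_\av$. The case $\gamma=\infty$ means constant effects.
\end{assumption}
\begin{assumption}[Effective number of outcomes]\label{as:noise}
For a given $\nu\in[1,q]$ there is an unknown $\Omega\succeq0$ with
$\tr\Omega\le q$, $\|\Omega\|\le q/\nu$ and
$\E[e^{v^\top\varepsilon}\mid x,Z]\le e^{v^\top\Omega v/2}$ for all $v\in\R^q$.
\end{assumption}

Assumption~\ref{as:smooth} holds whenever each outcome separately satisfies the
usual H\"older conditions, so it imposes no relation among outcomes.
Assumption~\ref{as:noise} allows heteroscedasticity. For $\N(0,\Sigma)$ errors with
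unit variances it holds with $\nu=q/\|\Sigma\|$, and a bounded spectrum gives
$\nu\asymp q$.

Let $\mathcal P_\nu$ be the class defined by these assumptions and
$\mathcal P_\nu(f)$ its subclass with a given density. Constants in
$\lesssim$ and $\asymp$ depend only on $(T,d,\alpha,\beta,\gamma,M,\underline\pi)$,
and $n$ exceeds a constant of the same kind. In particular, all bounds are uniform
in $q$ and $\nu$.

\subsection{The minimax rate}
Put $\kappa=d/\gamma+d/(\alpha+\beta)$. The oracle rate and the single-outcome
confounding rate are
\[
\ror=n^{-1/(2+d/\gamma)},\qquad\rsep=n^{-2/(2+\kappa)}.
\]
Joint analysis replaces $\rsep$ by the largest of three terms, none exceeding it:
\begin{gather*}
\rpool=(n^2\nu)^{-1/(2+\kappa)},\qquad
\rsat=n^{-2/\{\kappa+2\alpha/(\alpha+\beta)\}},\\
\rdir=\min\Big\{\rsep,\ (n^2\nu)^{-1/\{\kappa+4\beta/(\alpha+\beta)\}},\
\big(n^2\nu^{d/(2\alpha)-1}\big)^{-1/(d/\gamma+d/\alpha)}\Big\}.
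\end{gather*}

\begin{theorem}[Minimax rate with many outcomes]\label{thm:main}
Let $f$ be known, and suppose that $\beta\le1$ or $\nu\le n^{2/d}$. Then
\[
\Risk(\mathcal P_\nu(f))\asymp\rho_*:=\max\{\ror,\rpool,\rsat,\rdir\}.
\]
The lower bound holds for all $\beta$ and $\nu$.
\end{theorem}

The pooling term $\rpool$ is $\rsep$ with $n\sqrt\nu$ in place of $n$. The
saturation term $\rsat$ comes from the randomness of the treatments, which is
common to all outcomes and cannot be averaged away. The term $\rdir$ is the cost
of finding the confounded directions. If $\alpha\ge\beta$ then $\rdir\le\rpool$,
so it can be dropped. If $\alpha<\beta$ and $\rsep>\ror$, it postpones any gain
until $\nu$ reaches a positive power of $n$.

Call an estimator \emph{separate} if its $k$th coordinate uses only the covariates,
the treatments and the $k$th outcome.

\begin{proposition}[Gaussian errors and two benchmarks]\label{prop:bench}
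Let $f$ be known and let $\varepsilon\sim\N(0,\Sigma)$ independently of $(x,Z)$,
where $\Sigma$ is any known correlation matrix. Put $\nu=q/\|\Sigma\|$. Under
Assumptions~\ref{as:design} and~\ref{as:smooth}:
\begin{enumerate}
\item[(a)] If $\alpha\ge\beta$, and $\beta\le1$ or $\nu\le n^{2/d}$, the minimax
rate is $\max\{\ror,\rpool,\rsat\}$.
\item[(b)] The minimax rate among separate estimators is $\ror\vee\rsep$.
\item[(c)] If $Z$ is known to be uniformly randomised, the minimax rate is $\ror$.
\end{enumerate}
\end{proposition}

\subsection{Unknown design and the oracle threshold}
\begin{theorem}[Unknown covariate density]\label{thm:rough}
If $\alpha,\beta\le1$, then
\[
\rho_*\lesssim\Risk(\mathcal P_\nu)\lesssim\rho_*\vee\rden,\qquad
\rden=\big(n^2\nu^{d/(2\alpha)}\big)^{-1/(2+d/\gamma+d/\alpha)}.
\]
In particular, $\Risk(\mathcal P_\nu)\asymp\ror\vee\rsat$ whenever $\nu\ge n$.
\end{theorem}

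\begin{corollary}[Many outcomes lower the smoothness threshold]\label{cor:threshold}
Let $\beta\le1$ and let $f$ be known. Separate estimators attain the oracle rate if
and only if $(\alpha+\beta)(2+d/\gamma)\ge d$. Joint estimators attain it for some
sequence $\nu=\nu_n$ if and only if
\[
(\alpha+\beta)(2+d/\gamma)+2\beta\ge d,
\]
and then $\nu\ge n$ suffices. If also $\alpha\le1$, the statement about joint
estimators holds with $f$ unknown.
\end{corollary}
\begin{proof}
The two inequalities say that $\rsep\le\ror$ and $\rsat\le\ror$. The separate rate
over $\mathcal P_\nu(f)$ is $\ror\vee\rsep$ by \S\ref{app:bench}, and
$\rho_*=\ror\vee\rsat$ for $\nu\ge n$ by the last paragraph of \S\ref{app:rough}.
\end{proof}

For constant effects these are the thresholds $\alpha+\beta\ge d/2$ and
$\alpha+2\beta\ge d/2$ for root-$n$ estimation.

\section{Computation}\label{sec:est}
The estimator regresses differences of matched pairs on a sequence of nested
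partitions. It starts from the coarsest fit and applies each refinement only in
directions selected from the residual covariance. We describe it at a point $x_0$
for known $f$, with $\rho=\rho_*$.

\paragraph{Partitions.}
Let $h=\rho^{1/\gamma}$ and let $H\subseteq[0,1]^d$ be a cube of side $h$ containing
$x_0$. Let $\delta_0$ be the largest number of the form $h/j$, $j\in\mathbb N$, with
$n^2h^d\delta_0^d\le\rho^{-2}$. Level $m$ divides $H$ into cells of side
$\delta_m=2^{-m}\delta_0$. Put
\begin{gather*}
N_m=n^2h^d\delta_m^d,\quad A_m=\delta_m^\alpha,\quad B_m=\delta_m^\beta+\rho,\quad
k_m=\lceil\nu B_m^2\rceil,\quad j_m=\lfloor A_mB_m\sqrt{\nu N_m}\rfloor,\\
L=\min\{m\ge0:\delta_m^{\alpha+\beta}\le\rho\},\qquad
m_*=L\wedge\min\{m\ge0:N_m\le\nu\}.
\end{gather*}
Since $\rho\ge\ror$, we have $nh^d\rho^2\ge1$. Hence $n\delta_0^d\le1$ and
$N_0\asymp\rho^{-2}$.

\paragraph{Samples.}
Use a Poisson$(n/2)$ number of observations, returning zero if this number exceeds
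$n$. Retain each with probability $1/\{Mf(x)\}$, which makes the design uniform.
Allocate them at random to three samples. Call the first two $\mathcal D$ and
$\mathcal D'$, and if $L\ge1$ divide the third at random into
$\mathcal D'_1,\dots,\mathcal D'_L$. These are independent Poisson processes.

\paragraph{One fit.}
Let $\psi(x)$ list the monomials in $(x-x_0)/h$ of degree less than $\gamma$, with
$\psi=1$ if $\gamma=\infty$. Let $D$ list the nonconstant indicators in
\eqref{eq:model}, and put $W=D\otimes\psi(x)$. Given a sample and a level, choose two
units at random from every cell containing at least two, and write $\Delta$ for the
difference within a pair. The expected number $N$ of pairs is of order $N_m$ in
$\mathcal D$ and $\mathcal D'$, and $N_m/L^2$ in $\mathcal D'_m$.

Give a pair the weight $K=\sum_j\phi_j(x)\phi_j(x')$. Here $(\phi_j)$ is an
orthonormal basis, for the uniform probability on the cell, of the polynomials of
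degree at most $\lceil\alpha\rceil+\lceil\beta\rceil+\deg\psi$. The weights are
bounded. With sums over pairs, define
\begin{gather*}
\hat J_m=\frac1N\sum K\Delta W\Delta W^\top,\qquad
\hat\Theta_m=\Big(\frac1N\sum K\Delta y\Delta W^\top\Big)\hat J_m^{-1},\qquad
\hat\xi=\Delta y-\hat\Theta_m\Delta W,\\
\hat C_m=\frac1N\sum K\hat\xi\hat\xi^\top,\qquad
\hat V_m=\frac1N\sum\hat\xi\hat\xi^\top .
\end{gather*}
A fit is \emph{regular} if it has at most $C_0N$ pairs and $\hat J_m\succeq c_0I$,
for suitable constants $c_0,C_0$. We return zero if any fit used is irregular. In
Algorithm~\ref{alg:main}, eigenvectors ``within'' a subspace are those of the matrix
compressed to it. If too many are requested, the whole subspace is taken.

\begin{algorithm}[H]
\caption{Multilevel estimator of all main and interaction effects at $x_0$}
\label{alg:main}
\begin{algorithmic}[1]
\For{$0\le m<m_*$, using $\mathcal D'$}
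\State Take the $k_m$ leading eigenvectors of $\hat V_m+\hat V_{m+1}$.
\State Within their orthogonal complement, take the $j_m$ leading eigenvectors of
$\hat C_m-\hat C_{m+1}$.
\State Let $\Pi_m$ project onto the span of both sets.
\EndFor
\For{$m_*\le m<L$, using $\mathcal D'$ if $m=m_*$ and $\mathcal D'_m$ otherwise}
\State Put $\Pi_m^-=I$ if $m=m_*$, and $\Pi_m^-=\Pi_{m-1}$ otherwise.
\State Let $\Pi_m$ project onto the $k_m$ leading eigenvectors of $\hat V_m$ within
the range of $\Pi_m^-$.
\EndFor
\State Using $\mathcal D$, compute
$\hat\Theta=\hat\Theta_0+\sum_{m<L}\Pi_m(\hat\Theta_{m+1}-\hat\Theta_m)$.
\State \textbf{Output:} for each $S$, the column of $\hat\Theta$ belonging to $D^S$
and the constant monomial.
\end{algorithmic}
\end{algorithm}

The first loop handles levels with more pairs than effective outcomes. There the
error covariance cancels in expectation from the change in residual covariance.
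The second loop handles levels with fewer pairs. Each of those searches only the
subspace retained by the previous level.

\section{Discussion}
Borrowing strength can change the rate, and the worst-case gain comes from the
shared assignment mechanism. It vanishes under randomisation and does not require
similar effects.

Strongly correlated errors limit this gain. If all error correlations equal
$r>0$, then $\nu<1/r$ however many outcomes are measured, and $\rho_*$ has the same
order as the separate rate. The simulation covariance of \citet{sarti2026} has
$r=0.375$, so with that covariance joint analysis can improve the minimax risk only
by a constant. Large panels with weakly dependent errors are where a gain in rate
is available.

The improvement concerns the average over outcomes. It gives no better worst-case
guarantee for one prespecified outcome, since the others might be pure noise.

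\appendix
\section{Appendix: proofs and technical conditions}
In \S\S\ref{app:ovb}--\ref{app:rough} we multiply $y$ by $\sqrt{\nu/q}$; the estimator
is scale equivariant. Then $\|\Omega\|\le1$, $\tr\Omega\le\nu$, and the loss becomes
$|\cdot|^2/\nu$. Let $\Theta$ contain the scaled Taylor coefficients of the effects at
$x_0$. On $H$,
\[
y=\Theta W+u+\varepsilon,\qquad u=\mu(x)+r(x,Z),\qquad|r|^2\lesssim\nu\rho^2 .
\]
It suffices to prove $\E\|\hat\Theta-\Theta\|_F^2\lesssim\nu\rho^2$ uniformly in $x_0$.
The number of columns of $\Theta$ is fixed.

\subsection{Bias is controlled by the residual covariance}\label{app:ovb}
Let $\E_m$ denote expectation for two independent units from a uniformly chosen
level-$m$ cell. For a function $U$ of one unit, let $U^\perp$ be $U$ minus its $L_2$
projection on the level-$m$ piecewise polynomials in $x$. The kernel $K$ represents
this projection and integrates to one in each argument. Expanding the product gives
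\begin{equation}\label{eq:pair}
\E_m[K\,\Delta U\Delta U']=2\E_m[U^\perp U'^\perp].
\end{equation}
Put $w=\E[W\mid x]$. Taylor approximation of the propensities gives
$|w^\perp|\lesssim A_m$, because their Taylor polynomials multiplied by $\psi$ are
reproduced. The monomials in $Z$ are linearly independent, so positivity gives
$\Cov(D\mid x)\succeq cI$. Therefore
\[
J_m:=\E_m[K\Delta W\Delta W^\top]\succeq2\E_m\Cov(W\mid x)\succeq cI .
\]
Define $\Theta_m=\E_m[K\Delta y\Delta W^\top]J_m^{-1}$ and $b_m=\Theta_m-\Theta$, and put
\[
g=\Delta(u-b_mW),\qquad e=\Delta\varepsilon,\qquad
G_m=\E_m[gg^\top],\qquad G_m^\circ=\E_m[Kgg^\top].
\]
By \eqref{eq:pair}, $b_m$ is the least-squares coefficient of $u^\perp$ on $W^\perp$.
We have
\begin{equation}\label{eq:sizes}
0\preceq G_m^\circ\preceq CG_m,\qquad
\tr G_m^\circ\le2\E_m|u^\perp|^2\lesssim\nu B_m^2,\qquad|g|^2\lesssim k_m\lesssim\nu .
\end{equation}
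For the bound on $g$, note that
$|\Delta u|^2\lesssim\nu(\delta_m^{2(\beta\wedge1)}+\rho^2)\lesssim k_m$, and that
$b_m=\E_m[K\Delta u\Delta W^\top]J_m^{-1}$ inherits this bound. When $\beta>1$ we have
used $\nu\delta_m^2\le\nu n^{-2/d}\le1$. This is the only use of the restriction in
Theorem~\ref{thm:main}.

\begin{lemma}[Omitted-variable bounds]\label{lem:ovb}
Let $R=h^{-d}\sum_z\int_Hr(x,z)r(x,z)^\top dx$, so that $\tr R\lesssim\nu\rho^2$. Let
$F_m=G_m^\circ-G_{m+1}^\circ$. Then $F_m\succeq0$ and
\begin{align}
b_mb_m^\top&\preceq C(A_m^2G_m^\circ+R),\label{eq:ovb1}\\
(\Theta_{m+1}-\Theta_m)(\Theta_{m+1}-\Theta_m)^\top&\preceq CA_m^2F_m.\label{eq:ovb2}
\end{align}
\end{lemma}
\begin{proof}
Fix $v$ and put $U=v^\top(u-b_mW)$. We have $W^\perp=(W-w)+w^\perp$, and $W-w$ is
orthogonal to functions of $x$. The normal equations therefore read
\[
0=\E_m[(v^\top r)(W-w)]-\E_m[\Cov(W\mid x)]\,b_m^\top v+\E_m[U^\perp w^\perp].
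\]
Cauchy--Schwarz gives \eqref{eq:ovb1}.

Let $\bar U$ and $\bar W$ be the level-$(m+1)$ projections minus the level-$m$
projections. The polynomial spaces are nested and the law of one unit is the same at
both levels. Hence $\E|\bar W|^2\lesssim A_m^2$. By Pythagoras and the least-squares
property at level $m+1$,
\[
v^\top G_m^\circ v=\E_{m+1}[K(\Delta U)^2]+2\E\bar U^2
\ge v^\top G_{m+1}^\circ v+2\E\bar U^2 .
\]
In the same way,
$0=\E_m[K\Delta U\Delta W]=J_{m+1}(\Theta_{m+1}-\Theta_m)^\top v+2\E[\bar U\bar W]$.
Cauchy--Schwarz now gives \eqref{eq:ovb2}.
\end{proof}

\subsection{Sampling errors}
Every sum over pairs is a sum of independent cell contributions, with expectation $N$
times the corresponding $\E_m$-mean. By Bernstein's inequality, applied entrywise to
$\hat J_m$ and to the count, a fit is irregular with probability at most $Ce^{-cN}$.
Below, each random error is understood to be multiplied by the indicator that the fits
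defining it are regular. A projection computed from an irregular fit is set to zero.
Put $\hat G=N^{-1}\sum gg^\top$ and $X=N^{-1}\sum Kge^\top$. A regular fit has
$\tr\hat G\lesssim k_m$.

\begin{lemma}[Dimension-free concentration]\label{lem:conc}
Let $\Pi$ be a fixed orthogonal projection, let $t\ge1\vee\tr(\Pi\Omega)$, and let $K'$
be $K$ or $1$. Then
\begin{enumerate}
\item[(a)] $\E\|\Pi(\hat\Theta_m-\Theta_m)\|_F^2\lesssim(k_m+t)/N$;
\item[(b)] $\E\|N^{-1}\sum K'gg^\top-\E_m[K'gg^\top]\|\lesssim k_m/\sqrt N$;
\item[(c)] $\E\|\Pi(N^{-1}\sum K'ee^\top-\E_m[K'ee^\top])\Pi\|\lesssim\sqrt{t/N}+t/N$;
\item[(d)] $\E\|(I+\hat G)^{-1/2}X\|^2\lesssim\nu/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\hat\Theta_m-\Theta_m=\{N^{-1}\sum K(g+e)\Delta W^\top\}\hat J_m^{-1}$, and the
sum has mean zero. Adding the variances of the cell contributions gives (a). The same
calculation in Frobenius norm gives (b).

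For (c), order the eigenvectors of $\Omega$ within the range of $\Pi$ and group them
into consecutive blocks of size $\lceil t\rceil$. Let $\omega_i$ be the largest
eigenvalue in block $i$. Each $\omega_{i+1}$ is at most the average over block $i$, so
$\sum_i\omega_i\le2$. Take unit vectors $a,v$ in blocks $i,j$. Given that a cell has a
pair, $K'(a^\top e)(v^\top e)$ has $l$th absolute moment at most
$l!\,(C\sqrt{\omega_i\omega_j})^l$. Bernstein's inequality in moment form
\citep[Theorem~2.10]{boucheron2013} bounds the centred sum by
$C\sqrt{\omega_i\omega_j}(\sqrt{Ns}+s)$ with probability at least $1-2e^{-s}$. A union
bound over two $1/4$-nets, each of size at most $9^{\lceil t\rceil}$, shows that block
$(i,j)$ of the matrix in (c) has expected squared norm at most
$C\omega_i\omega_j(t/N+t^2/N^2)$. The squared norm of a matrix is at most the sum of the
squared norms of its blocks. This proves (c).

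For (d), condition on the pairs' covariates and treatments, which determine $g$ and
regularity. The variable $a^\top(I+\hat G)^{-1/2}Xv$ is sub-Gaussian with variance proxy
$CN^{-1}(a^\top\Gamma a)(v^\top\Omega v)$, where $\Gamma=\hat G(I+\hat G)^{-1}$ has
$\|\Gamma\|\le1$ and $\tr\Gamma\lesssim\nu$. Apply the same net argument to blocks of
$\lceil\nu\rceil$ eigenvectors of $\Gamma$ and of $\Omega$.
\end{proof}

\begin{lemma}[Removing the large directions]\label{lem:remove}
With $\Pi$ and $t$ as above, let $Q$ project onto what remains of the range of $\Pi$
after removing the $k_m$ leading eigenvectors of $\hat V_m$ within it. Then
$\E\|Q\hat GQ\|\lesssim1+(k_m+t)/N$. If $\hat V_m+\hat V_{m+1}$ is used instead, the
bound holds for the matrices $\hat G$ of both levels.
\end{lemma}
\begin{proof}
Write $\hat\xi=g+e'$ with $e'=e-(\hat\Theta_m-\Theta_m)\Delta W$, and put
$\hat E=N^{-1}\sum e'e'^\top$. Then $\hat V_m\preceq2\hat G+2\hat E$ and
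$\hat G\preceq2\hat V_m+2\hat E$. The first inequality and Weyl's inequality give
\[
\|Q\hat V_mQ\|\le2\tr\hat G/(k_m+1)+2\|\Pi\hat E\Pi\|.
\]
The second then gives $\|Q\hat GQ\|\lesssim1+\|\Pi\hat E\Pi\|$. Apply
Lemma~\ref{lem:conc}(a) and (c). For two levels, first add the matrix inequalities.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:main}}\label{app:upper}
If $L=0$, Lemma~\ref{lem:conc}(a), \eqref{eq:sizes} and \eqref{eq:ovb1} bound the squared
risk by $C(N_0^{-1}+A_0^2B_0^2+\rho^2)\lesssim\rho^2$. An irregular fit or a Poisson
overflow has probability $O(\rho^2)$ and bounded loss.

Now let $L\ge1$. Then $\ror\le\rho<\rsep$, which forces $\alpha+\beta<d/2$. Also
$\delta_L^{\alpha+\beta}\asymp\rho$, $B_m\asymp\delta_m^\beta$,
$N_L\asymp n^2\rho^\kappa$ and $L\lesssim\log(1/\rho)$. The inequalities
$\rho\ge\rpool$ and $\rho\ge\rsat$ give
\begin{equation}\label{eq:NL}
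\nu N_L\rho^2\gtrsim1,\qquad A_L^2N_L\gtrsim1 .
\end{equation}
So every fit has $N$ at least a positive power of $1/\rho$, and irregular fits again
contribute $O(\rho^2)$.

Put $Q_m=I-\Pi_m$ for $m<m_*$ and $Q_m=\Pi_m^--\Pi_m$ for $m_*\le m<L$. Put
$Q_L=\Pi_{L-1}$ if $m_*<L$, and $Q_L=I$ otherwise. The projections $Q_{m_*},\dots,Q_L$
are mutually orthogonal. With $E_m=\hat\Theta_m-\Theta_m$ computed on $\mathcal D$,
summation by parts gives
\begin{equation}\label{eq:decomp}
\hat\Theta-\Theta=E_0+\sum_{m<L}\Pi_m(E_{m+1}-E_m)
-\sum_{m<m_*}Q_m(\Theta_{m+1}-\Theta_m)+\sum_{m=m_*}^LQ_mb_m .
\end{equation}

\emph{Stochastic terms.} The projections are independent of $\mathcal D$, and $\Pi_m$
has rank at most $k_m+j_m$. Lemma~\ref{lem:conc}(a) gives
$\E\|E_0\|_F^2\lesssim\nu\rho^2$ and
\begin{equation}\label{eq:var}
\frac1\nu\E\|\Pi_m(E_{m+1}-E_m)\|_F^2\lesssim
\frac1{\nu N_m}+\frac{B_m^2}{N_m}+\frac{A_mB_m}{\sqrt{\nu N_m}}.
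\end{equation}

\emph{Bias at coarse levels.} Let $m<m_*$, so that $N_m\asymp N_{m+1}\gtrsim\nu$. Let
$P$ project onto the orthogonal complement in line~3 of the algorithm. On
$\mathcal D'$ the normal equations give
\[
\hat C_m=\frac1N\sum Kgg^\top+\frac1N\sum Kee^\top+X+X^\top
-(\hat\Theta_m-\Theta_m)\hat J_m(\hat\Theta_m-\Theta_m)^\top .
\]
By \eqref{eq:pair}, $\E_m[Kee^\top]=2\E[\varepsilon\varepsilon^\top\mid x\in H]$ is the
same at both levels. At either level,
\[
\|PXP\|\le\|P(I+\hat G)P\|^{1/2}\,\|(I+\hat G)^{-1/2}X\|,
\]
which has expectation $O(\sqrt{\nu/N_m})$ by Cauchy--Schwarz and
Lemmas~\ref{lem:conc}(d) and~\ref{lem:remove}. The other parts of
Lemma~\ref{lem:conc}, with $t=\nu$, now show that
$\eta=\|P(\hat C_m-\hat C_{m+1}-F_m)P\|$ satisfies
\[
\E\eta\lesssim\sqrt{\nu/N_m}+\nu B_m^2/\sqrt{N_m}.
\]
Weyl's inequality gives $\|Q_mF_mQ_m\|\le\tr F_m/(j_m+1)+2\eta$, and
$\tr F_m\lesssim\nu B_m^2$. Since $\Theta_{m+1}-\Theta_m$ has bounded rank,
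\eqref{eq:ovb2} yields
\begin{equation}\label{eq:coarse}
\frac1\nu\E\|Q_m(\Theta_{m+1}-\Theta_m)\|_F^2\lesssim
\frac{A_mB_m+A_m^2}{\sqrt{\nu N_m}}+\frac{A_m^2B_m^2}{\sqrt{N_m}}.
\end{equation}

\emph{Bias at fine levels.} Apply \eqref{eq:ovb1} to the boundedly many left singular
vectors of $Q_mb_m$. This gives
\[
\|Q_mb_m\|_F^2\lesssim A_m^2\|Q_mG_m^\circ Q_m\|+\tr(Q_mR).
\]
The trace terms sum to at most $\tr R$. At $m=L$ the first term is $O(\nu\rho^2)$ by
\eqref{eq:sizes}. For $m<L$, the projection $\Pi_m^-$ is independent of the sample used
at level $m$. Use Lemmas~\ref{lem:conc}(b) and~\ref{lem:remove}, with $t=\nu$ at $m_*$
and $t=k_{m-1}\lesssim k_m$ afterwards, to get
\[
\E\|Q_mG_mQ_m\|\lesssim1+L\nu B_m^2/\sqrt{N_m}+1\{m=m_*\}\,\nu/N_m .
\]
By orthogonality,
\begin{equation}\label{eq:fine}
\frac1\nu\E\Big\|\sum_{m=m_*}^LQ_mb_m\Big\|_F^2\lesssim
\rho^2+L\sum_{m<L}\frac{A_m^2B_m^2}{\sqrt{N_m}}
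+1\{m_*<L\}A_{m_*}^2\Big(\frac1\nu+\frac1{N_{m_*}}\Big).
\end{equation}

\emph{Summation.} We apply Minkowski's inequality to \eqref{eq:decomp}. Each term on
the right of \eqref{eq:var} increases geometrically in $m$, since $\alpha+\beta<d/2$.
Each is $O(\rho^2)$ at $m=L$ by \eqref{eq:NL}. Their square roots therefore sum to
$O(\rho)$.

The sequence $A_m^2B_m^2/\sqrt{N_m}$ is geometric up to constants, so it suffices to
bound its end points. At $L$ it is $O(\rho^2A_L)$. At $0$ it is
$O(\rho\,\delta_0^{2(\alpha+\beta)})$. By \eqref{eq:NL},
$\delta_0^{2d}\le n^{-2}\lesssim\delta_L^{d+2\alpha}$, so this is
$O(\rho^{2+2\alpha/d})$. The whole sequence is thus $O(\rho^{2+c})$ for some $c>0$,
which absorbs all powers of $L$.

It remains to treat $A_m^2/\sqrt{\nu N_m}$ for $m<m_*$ and the last term of
\eqref{eq:fine}. If $m_*=0$, only the latter occurs, and it is $O(1/N_0)$ because
$N_0\le\nu$. Let $m_*\ge1$. Then $N_{m_*}\gtrsim\nu$, with $N_{m_*}\asymp\nu$ if $m_*<L$.
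All remaining terms are therefore bounded by constant multiples of $\zeta(\delta_m)$,
$m\le m_*$, where
\[
\zeta(\delta)=\delta^{2\alpha}(\nu n^2h^d\delta^d)^{-1/2}.
\]
If $\alpha\ge\beta$, then $A_m\le B_m$ and they are covered by the last term of
\eqref{eq:var}. If $\alpha<\beta$, then $4\alpha<d$ and $\zeta$ is a decreasing power of
$\delta$. It suffices to show $\zeta(\delta_{m_*})\lesssim\rho^2$.

Since $\rdir\le\rho<\rsep$, $\rho$ is at least the second or the third entry defining
$\rdir$. For the second entry,
$\zeta(\delta_{m_*})\le\zeta(\delta_L)\lesssim\rho^2$. For the third, the scale
$\delta'=(\rho\sqrt\nu)^{1/\alpha}$ has $n^2h^d\delta'^d\ge\nu$, so
$\zeta(\delta')\le\rho^2$. This settles the case $\delta_{m_*}\ge\delta'$. Otherwise
$A_{m_*}^2\le\nu\rho^2$ and $N_{m_*}\gtrsim\nu$ give the same bound. \qed

\subsection{The upper bound in Theorem~\ref{thm:rough}}\label{app:rough}
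Run the algorithm with $\rho=\rho_*\vee\rden$, no thinning, $K=1$ and $m_*=0$. The
normalisation $N$ now matters only in the regularity check, where its known order
suffices. Under $\E_m$, choose a cell with probability proportional to its chance of
containing a pair, and draw both units from their actual law in that cell. These cell
probabilities are uniform up to constants. Identity \eqref{eq:pair} holds with
$U^\perp=U-\E[U\mid\text{cell}]$, and $G_m^\circ=G_m$. Inequality \eqref{eq:ovb2} is
not needed. Two points require attention.

First, the cell probabilities depend on the sample used. However,
$v^\top G_mv=\min_\theta\E_m(v^\top\Delta u-\theta^\top\Delta W)^2$. The matrices $G_m$
of different samples are therefore comparable in the semidefinite order, which is all
that \eqref{eq:fine} requires.

Second, if $1<\gamma<\infty$, cell means do not reproduce $\psi$. In this case reserve
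a fixed fraction of the data, let $\hat\pi$ be its average of $D$ over $H$ (zero if
there are no such units), and use $W=(D-\hat\pi)\otimes\psi$. This adds
$\Theta(\hat\pi\otimes\psi)$ to $\mu$. The added function has Lipschitz constant
$O(\sqrt\nu)$, so \eqref{eq:sizes} is preserved. Moreover,
\[
|w^\perp|\lesssim\delta_m^\alpha+
\big(h^\alpha+|\hat\pi-\E[D\mid x\in H]|\big)\delta_m/h\lesssim\Lambda^{1/2}A_m,
\]
where $\Lambda=1+h^{-2\alpha}|\hat\pi-\E[D\mid x\in H]|^2$. We have $\E\Lambda\lesssim1$,
because $(nh^d)^{-1}\le\rho^2\le h^{2\alpha}$. Conditionally on $\hat\pi$, the squared
bias bounds are multiplied by $\Lambda$, so their expectations keep the same order.

The argument of \S\ref{app:upper} now applies, apart from the term $A_0^2/\nu$ in
\eqref{eq:fine}. That term is at most $\rho^2$, since $\rho\ge\rden$ implies
$\delta_0\le(\rho\sqrt\nu)^{1/\alpha}$.

Finally let $\nu\ge n$ and $\rho=\ror\vee\rsat$, at any smoothness. Then
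$\nu\rho^2\ge1$, $n\rho^{2+d/\gamma}\ge1$ and $n^2\rho^\kappa\ge1$. These imply
$\rho\ge\rpool\vee\rden$. If $d\ge2\alpha$ they also imply
$n^2\rho^{d/\gamma}(\nu\rho^2)^{d/(2\alpha)}\ge\nu$, so $\rho\ge\rdir$. If $d<2\alpha$,
then $\rdir\le\rsep\le\ror$. \qed

\subsection{Lower bounds: common construction and the oracle term}\label{app:common}
We return to the original scale, and the notation of the upper bound is released. Let
$\tilde Z=\prod_{t\in S}(2Z_t-1)$. We use laws with
\[
\pi_z(x)=2^{-T}\{1-\tilde z\,g(x)\},\qquad
\E[y\mid x,Z]=\mu^\circ(x)+t(x)\tilde Z,\qquad|g|\le1/2 .
\]
Expanding $\tilde Z$ gives $\tau_S=2^{|S|}t$ and $\mu=\mu^\circ\pm t$. The other effects
are bounded multiples of $t$. Given $\tilde Z$, the rest of $Z$ carries no information.

For a target rate $\rho$, put $h=\rho^{1/\gamma}$ and place $\lfloor1/h\rfloor^d$
disjoint cubes of side $h$, called windows, in $[0,1]^d$. Each carries a rescaled smooth
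bump $0\le\chi\le1$, supported in its interior and equal to one on its middle half. If
$\gamma=\infty$, take one window and $\chi=1$. The unknown signs below are independent
across windows, and the Bayes risk adds over windows. It therefore suffices to prove a
squared Bayes risk of order $h^d\rho^2$ in one window $H$.

\emph{The oracle term.} Let $\Sigma=\sum_k\lambda_kv_kv_k^\top$ be a correlation matrix.
Take $\N(0,\Sigma)$ errors, $g=0$, $\mu^\circ=0$ and
$t=c\ror\chi\sum_k\omega_k\sqrt{\lambda_k}v_k$, with independent uniform signs $\omega_k$.
Since $\sum_k\lambda_k=q$, Assumption~\ref{as:smooth} holds for small $c$. Changing one
sign has Kullback--Leibler divergence $O(c^2nh^d\ror^2)=O(c^2)$. Each sign is thus
misidentified with probability bounded below, which gives the lower bound $\ror$.
For Theorem~\ref{thm:main}, here and in \S\ref{app:pool}, choose the equicorrelation
matrix with $\|\Sigma\|=q/\nu$.

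\emph{A random field.} For the other terms we may assume $\ror<\rho\le\rsep$. Then
$\alpha+\beta<d/2$ and $nh^d\rho^2\ge1$. Let $\eta=\alpha\wedge(\beta/2)$ and fix an
integer $k\ge1$ with $2k(\beta-\eta)>d$. Choose a smooth $\varphi$ supported in
$(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\varphi(x-j)^2=1$. For a scale $\delta\le h$ put,
independently in each window,
\[
u(x)=\sum_jU_j\varphi(x/\delta-j).
\]
The $U_j$ are independent copies of a symmetric, finitely supported variable that shares
its first $2k$ moments with $\N(0,1)$; Gauss--Hermite quadrature supplies one. By
additivity of cumulants, every $u(x)$ has those same moments. The field is symmetric in
law, and its derivatives of order $l\ge0$ are $O(\delta^{-l})$.

\emph{Clusters.} Join design points whose sup-distance is at most $2\delta$. The values
of $u$ on different connected clusters are independent. Let $m_i$ be the size of the
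cluster of $x_i$, and put $N=n^2h^d\delta^d$. For a fixed $C$, an integrable function
$\Psi(|\cdot|_\infty)\ge0$ on $\R^d$, and $n\delta^d$ small enough,
\begin{equation}\label{eq:cluster}
\E\sum_{i:x_i\in H}\sum_{j\ne i}C^{m_i}\Psi(|x_i-x_j|_\infty/\delta)\lesssim N .
\end{equation}
Indeed, condition on $x_i,x_j$. If their clusters contain at least $l$ further points,
some $l$ points form with them a forest rooted at $\{i,j\}$. The probability of this is
at most $\binom nl\,2(l+2)^{l-1}\{M(4\delta)^d\}^l\lesssim(C'n\delta^d)^l$. So
$\E[C^{m_i}\mid x_i,x_j]$ is bounded, and integration gives \eqref{eq:cluster}. Below,
clusters are intersected with $H$.

\subsection{The pooling and saturation terms}\label{app:pool}
Let $\rho=\rpool\vee\rsat$, $\delta=c_1\rho^{1/(\alpha+\beta)}$, $A=c\delta^\alpha$ and
$B=c\delta^\beta$. We first fix $c$ small enough for the model assumptions, and then take
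$c_1$ small. Since $\rho\le\rsep$, we have $N\rho^2\le c_1^d$. Hence $n\delta^d\le c_1^d$
and $\delta\le h$.

Write $\tanh s=\sum_l\theta_ls^l$ and let $\mathrm{He}_l$ be the monic Hermite
polynomials. With $a=A\chi$, $b=B\chi$ and a uniform sign $\omega$, consider in $H$ the
scalar model
\begin{equation}\label{eq:scalar}
g=\sum_{l\le k}\theta_la^l\,\mathrm{He}_l(u),\qquad
Y=\omega\,b\,(u+a\tilde Z)+w(x)+\N(0,\sigma^2),\qquad\sigma^2=1/\nu .
\end{equation}
The background $w$ is common to all windows and is given by
\[
w(x)=\sum_{l\ge0}s(2^{-l})\sum_j\xi_{lj}\varphi(2^lx-j),\qquad
s(r)=B\min\{(r/\delta)^{\beta+\eta},(r/\delta)^{\beta-\eta}\},
\]
where the $\xi_{lj}$ are independent with density proportional to $(1-\xi^2)_+^{2k+2}$.
Its $C^\beta$ norm is at most $C\sum_l2^{l\beta}s(2^{-l})\lesssim c$. The $C^\alpha$ norm of
$g$, the $C^\beta$ norm of $bu$ and the $C^\gamma$ norm of $ab$ are also $O(c)$, and
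$|g|\lesssim A$.

To embed this model, multiply its mean by $\sqrt q\,v_1$, where $v_1$ is a leading unit
eigenvector of $\Sigma$, and use $\N(0,\Sigma)$ errors. Then $v_1^\top y/\sqrt q$ follows
\eqref{eq:scalar}, and the orthogonal part of $y$ is independent noise. Since
$AB\asymp\rho$, it suffices to show that $\omega$ cannot be recovered.

\emph{Private noise.} Condition on the design, and let $r_i$ be the sup-distance from
$x_i$ to its nearest neighbour. At the level with $r_i/4<2^{-l}\le r_i/2$, some bump in $w$
has $|\varphi|\ge2^{-d/2}$ at $x_i$ and vanishes at every other design point. So unit $i$
has two noise terms of its own, this bump and its Gaussian error. Reveal the one with the
smaller scale, together with all coefficients of $w$ not selected for any unit. This can
only reduce the Bayes risk. Units outside $H$ are now uninformative, and in $H$ we observe
\[
\tilde Z_i\quad\text{and}\quad\omega b_i(u_i+a_i\tilde Z_i)+s_i\xi_i,
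\qquad s_i\asymp\sigma\vee s(r_i).
\]
The $\xi_i$ are independent, each with the standard normal density or the polynomial
density above. Both have finite Fisher information. Shifting observation $i$ by $v$
therefore costs squared Hellinger distance $\dH\lesssim v^2/s_i^2$.

\begin{lemma}[Distance between the two signs]\label{lem:hell}
For a cluster of $m$ points, the laws under $\omega=\pm1$ satisfy
$\dH\le C^mA^2B^2\sum_is_i^{-2}$. For a single point they also satisfy
$\dH\lesssim A^2B^2s_i^{-2}\min(1,B/s_i)^{2k}$.
\end{lemma}
\begin{proof}
We use $\dH(f_1,f_2)\asymp\int(f_1-f_2)^2/(f_1+f_2)$. By convexity, deleting the shifts
$\omega a_ib_iz_i$ moves either law by $\dH\lesssim A^2B^2\sum_is_i^{-2}$. The two densities
then become $f_\pm=2^{-m}\E_u[\Gamma p_\pm]$. Here $\Gamma=\prod_i(1-z_ig_i)$, and $p_\pm$
is the joint noise density shifted by $\pm(b_iu_i)_i$. Symmetry of $u$ gives
\[
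f_+-f_-=2^{-m}\E_u[(\Gamma-1)(p_+-p_-)].
\]
Since $|\Gamma-1|\le C^mA$ and $\Gamma\ge2^{-m}$, Cauchy--Schwarz gives
$\dH(f_+,f_-)\le C^mA^2\,\E_u\dH(p_+,p_-)$. This proves the first bound.

The second bound follows from the first unless $B/s_i$ is below a small constant, which we
now assume. Fix $z=\pm1$. Let $\lambda_+$ be the law of $u+az$ weighted by $1-zg$, and let
$\lambda_-$ be its reflection. For standard normal $u$ we have
$\E[\mathrm{He}_l(u)e^{vu}]=v^le^{v^2/2}$. Thus, as power series in $v$,
\[
\E[(1-zg)e^{v(u+az)}]=e^{v^2/2+vaz}\{1-z\tanh(av)\}+O(v^{k+1})
=\frac{e^{v^2/2}}{\cosh(av)}+O(v^{k+1}).
\]
The coefficients up to order $k$ involve only $2k$ moments of $u$, so they are the same
for our field. The leading expression is even in $v$. Hence $\lambda_+$ and $\lambda_-$
have the same moments up to order $k$.

Let $[-t_0,t_0]$ be the smallest symmetric interval supporting them. It has bounded length
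and contains the support of $u$. By symmetry of $u$,
$|\int F\,d(\lambda_+-\lambda_-)|\lesssim A\,\mathrm{Lip}(F)$ for $F$ on this interval with
$F(0)=0$. Put $\epsilon=b_i/s_i$, let $p$ be the density of $\xi_i$, and now let
$f_\pm(v)=\int p(v-\epsilon t)\lambda_\pm(dt)$. Take for $F$ the function
$t\mapsto p(v-\epsilon t)$ minus its Taylor polynomial of degree $k$ at zero. Then
\[
|f_+(v)-f_-(v)|\lesssim A\epsilon^{k+1}\sup_{|t|\le t_0}|p^{(k+1)}(v-\epsilon t)|.
\]
It remains to check that the squared supremum divided by $f_++f_-$ has bounded integral.
For normal $p$ this follows from $f_\pm(v)\ge\inf_{|t|\le1}p(v-t)$. For the polynomial
density, $(p^{(k+1)})^2\lesssim p$. The measure $\lambda_++\lambda_-$ has mass bounded below
at each of $\pm t_0$, because $u(x)$ involves at most $2^d$ finitely supported variables.
Unimodality and $\epsilon t_0\le1/4$ give
\[
\sup_{|t|\le t_0}p(v-\epsilon t)\lesssim p(v-\epsilon t_0)+p(v+\epsilon t_0)
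\lesssim f_+(v)+f_-(v),
\]
and the support is bounded. In both cases $\dH\lesssim A^2\epsilon^{2k+2}$.
\end{proof}

Use the second bound for points with $r_i>2\delta$ and the first for the rest. By the
definition of $s(r)$, the contribution of point $i$ is at most
\[
C^{m_i}\frac{A^2B^2}{\sigma^2\vee B^2}\,\Psi(r_i/\delta),\qquad
\Psi(t)=\min\{t^{-2(\beta+\eta)},t^{-2k(\beta-\eta)}\}.
\]
This $\Psi$ is integrable on $\R^d$, since $2(\beta+\eta)<d<2k(\beta-\eta)$. Squared
Hellinger distance is subadditive over clusters. By \eqref{eq:cluster}, its expectation is
at most a constant times
\[
\min(\nu A^2B^2N,\ A^2N)\le c_1^d\min\big(\nu n^2\rho^{2+\kappa},\
n^2\rho^{\kappa+2\alpha/(\alpha+\beta)}\big)\le c_1^d .
\]
For small $c_1$, every test of $\omega$ errs with probability at least $1/4$. This proves
the lower bound $\rpool\vee\rsat$.

\subsection{The direction term}
Let $\rho=\rdir$. It suffices to construct $\lceil\nu\rceil$ outcomes whose error vector
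has variance proxy $CI$. Indeed, scale them by $C^{-1/2}$, repeat each
$\lfloor q/\lceil\nu\rceil\rfloor$ times, and pad with zeros. Assumption~\ref{as:noise}
then holds, and at least half of the coordinates are used. Rounding changes $\rdir$ by a
constant factor, so assume that $\nu$ is an integer. Put
\[
\bar\delta=\max\{\rho^{1/(\alpha+\beta)},(\rho\sqrt\nu)^{1/\alpha}\},\qquad
\bar B=\rho/\bar\delta^\alpha\le\bar\delta^\beta\wedge\nu^{-1/2},\qquad
\bar N=n^2h^d\bar\delta^d .
\]
We claim that
\begin{equation}\label{eq:hard}
\rho^2\bar N\le1,\qquad\nu\bar B^4\bar N\le1 .
\end{equation}
If the first entry defines $\bar\delta$, these say that $\rho$ is at most the first two
entries of $\rdir$. Otherwise $\bar B=\nu^{-1/2}$, and the third entry of $\rdir$ gives
$\bar N\le\nu$. Also $\nu\rho^2\le1$, since otherwise $d>2\alpha$ would give
$\bar N\ge n^2h^d\nu\rho^2\ge n\nu$. So \eqref{eq:hard} holds in both cases.

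Take $\delta=c_1\bar\delta$, $A=c\delta^\alpha$ and $B=cc_1^\beta\bar B$. As before,
$n\delta^d\le c_1^d$ and $\delta\le h$. Put $\ell=B\sqrt\nu\le c$, $a=A\chi$ and $g=au$.
Draw $\omega$ uniformly from $\{\pm1\}^\nu$. Given $(x,Z)$ and the field, let $y$ have density
\[
1+\ell\chi\,(u+a\tilde Z)\sqrt{\pi/2}\;\mathrm{sign}(\omega^\top y)
\]
with respect to $\N(0,I_\nu)$. Its mean is $\omega B\chi(u+a\tilde Z)$. For small $c$ the
density lies in $[1/2,3/2]$, so the centred error has variance proxy $CI$.
Assumptions~\ref{as:design} and~\ref{as:smooth} hold, and $t=\omega AB\chi^2$ with
$AB\asymp\rho$.

Let $P_\omega$ be the law of the data in $H$ given the design, with $u$ integrated out.
Let $P_0$ have the same treatment law and independent $\N(0,I_\nu)$ outcomes. On a cluster
of $m$ points, with $\Gamma=\prod_i(1-z_ia_iu_i)$,
\[
\frac{dP_\omega}{dP_0}-1=\frac1{\E_u\Gamma}\sum_{\varnothing\ne\mathcal I}
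\E_u\Big[\Gamma\prod_{i\in\mathcal I}(u_i+a_iz_i)\Big]
\prod_{i\in\mathcal I}\ell\chi_i\sqrt{\pi/2}\;\mathrm{sign}(\omega^\top y_i).
\]
For $m=1$ this vanishes, because $\E[(1-zau)(u+az)]=0$. In general, the terms with
$|\mathcal I|=1$ total at most $C^m\ell A$, since $\E u_i=0$ and $|\Gamma-1|\le C^mA$. The
other terms total at most $C^m\ell^2$. Bound the Kullback--Leibler divergence of each
cluster by its $\chi^2$ divergence, and use \eqref{eq:cluster} with $\Psi=1_{[0,2]}$. With
\eqref{eq:hard}, this gives
\[
\E\,\mathrm{KL}(P_\omega,P_0)\lesssim N(\ell^2A^2+\ell^4)
=\nu(A^2B^2N+\nu B^4N)\lesssim c_1^d\nu .
\]
This bounds the mutual information between $\omega$ and the data. The signs are
independent, so it also bounds $\sum_jI(\omega_j;\text{data})$. If $p_j$ is the Bayes error
for $\omega_j$, the binary Fano and Pinsker inequalities give
$2(1/2-p_j)^2\le I(\omega_j;\text{data})$. For small $c_1$ the average of the $p_j$ is at
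least $1/4$. This proves the lower bound $\rdir$, and completes the proofs of
Theorems~\ref{thm:main} and~\ref{thm:rough}. \qed

\subsection{Proof of Proposition~\ref{prop:bench}}\label{app:bench}
For (a), the lower bounds of \S\S\ref{app:common}--\ref{app:pool} hold for every $\Sigma$.
The upper bound is Theorem~\ref{thm:main} with $\rdir\le\rpool$.

For (b), apply those lower bounds with $q=\nu=1$, where $\rpool=\rsep$, and give all
outcomes the resulting mean surface. Each coordinate of a separate estimator then faces the
scalar Bayes problem. Conversely, $\mathcal P_\nu(f)\subseteq\mathcal P_1(f)$, and
Algorithm~\ref{alg:main} tuned for $\nu=1$ has $L=0$. It is therefore separate, and it
attains $\ror\vee\rsep$.

For (c), the oracle lower bound uses uniform assignment. The pseudo-outcome
$2^T\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}1\{Z=1_{S'}\}\,y$ has conditional mean
$\tau_S(x)$ and bounded second moment in $\|\cdot\|_\av$. Estimate its coefficients in an
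orthonormal piecewise-polynomial basis at scale $h$ by sample means weighted by $1/f$. The
squared risk is $O(h^{2\gamma}+1/(nh^d))$, or $O(1/n)$ for constant effects. \qed

\subsection{Scope and remaining open problems}
Five questions are left open.
(a) For $\beta>1$ and $\nu>n^{2/d}$ we have not matched the lower bound in general.
(b) For $\alpha<\beta$, the lower bound $\rdir$ uses non-Gaussian errors whose law depends
on $(x,Z)$. We do not claim it for homoscedastic Gaussian errors.
(c) With an unknown density, the bounds differ when $\rden\gg\rho_*$.
(d) The estimator is tuned using $(\alpha,\beta,\gamma,\nu)$ and the model constants.
Adaptation and confidence sets are not treated.
(e) The theorems describe what joint analysis can achieve. Whether the posterior of a
multivariate causal forest achieves it is a separate question.

\end{document}
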